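# Optimal Error Exponents for Chance-Constrained Linear Programs in Probability Measure Space with Finitely Many Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-based method of Shen and Ito approximates a chance-constrained linear program in probability measure space by fixing finitely many candidate decisions and estimating their risks from $N$ scenarios. We determine how far its convergence in $N$ can be improved when the candidates have known, distinct costs and one of them is known never to fail. Reporting a feasible $\varepsilon$-optimal measure can require order $\varepsilon^{-2}$ scenarios, but drawing a decision from one is much cheaper. We construct a rule for which the law of the decision, taken over both the scenarios and the draw, is feasible for every sample size and every noise distribution. At every nondegenerate distribution its excess cost decays exponentially in $N$, with an exponent given by an explicit relative entropy. No consistent rule with the same feasibility guarantee has a larger exponent, outside one explicitly described case in which we show that the bound can fail.

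## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be a compact set of decisions with cost $J$. Let $\delta$ be a random vector with unknown law $P$ on a Borel set $\Delta$. A decision $x$ *fails* at $\delta$ if some component of a measurable constraint function $h(x,\delta)$ is positive. Write $F(x)$ for the probability that $x$ does not fail, and $M(\mathcal X)$ for the probability measures on $\mathcal X$. For $\alpha\in(0,1)$, Shen and Ito [16] study

$$
\min_{\mu\in M(\mathcal X)}\int J\,d\mu\qquad\text{s.t.}\qquad\int F\,d\mu\ge1-\alpha. \tag{$P_\alpha$}
$$

Their sample-based method restricts $\mu$ to finitely many candidates, here $x^{(0)},\dots,x^{(S)}$ with $S\ge1$. Put $c_k=J(x^{(k)})$. Let $\ell_k(\delta)$ be $1$ if $x^{(k)}$ fails at $\delta$ and $0$ otherwise. All our theorems use the following assumption.

**Assumption 1.** The candidate $x^{(0)}$ never fails, that is, $\ell_0\equiv0$. The costs satisfy $1=c_0>c_1>\dots>c_S=0$.

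A decision of zero risk is assumed to exist in [16]; we assume that one is known. When the costs are distinct, the normalization only discards candidates dominated by $x^{(0)}$ and rescales $J$.

Let $U$ be the probability simplex on $\{0,\dots,S\}$, with vertices $\mathbf e_k$. For $y\in Y:=\{0\}\times[0,1]^S$, define

$$
v(y):=\min\{c\cdot\mu:\ \mu\in U,\ y\cdot\mu\le\alpha\}. \tag{1}
$$

The restricted problem is (1) at the risk vector $r=r(P):=\mathbb E_P\ell(\delta)$. The method of [16] solves (1) at the empirical mean $\hat r$ of $\ell$ over independent scenarios $\mathcal D_N=(\delta^{(1)},\dots,\delta^{(N)})$.

A *rule* is a sequence of measurable maps $\mu_N:\Delta^N\to U$, $N\ge2$. The implemented decision is drawn from $\mu_N(\mathcal D_N)$. Its law and its excess cost are

$$
\bar\mu_N(P):=\mathbb E_P\,\mu_N(\mathcal D_N),\qquad
\mathcal E_N(P):=c\cdot\bar\mu_N(P)-v(r(P)).
$$

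**Definition 1.** A rule is *valid* if $r(P)\cdot\bar\mu_N(P)\le\alpha$ for every $P$ and $N$. It is *consistent* if $\mathcal E_N(P)\to0$ for every $P$. It is *leave-one-out valid* if, for every $N$ and every $D\in\Delta^{N+1}$,

$$
s(D):=\alpha-\frac1{N+1}\sum_{l=1}^{N+1}\ell(\delta^{(l)})\cdot\mu_N(D^{-l})\ge0,
$$

where $D^{-l}$ is $D$ with its $l$-th entry deleted.

Since $\mathbb E_Ps=\alpha-r(P)\cdot\bar\mu_N(P)$, leave-one-out validity implies validity.

### 1.1 Motivation

For fixed candidates, Theorem 5 of [16] proves convergence as $N\to\infty$, without a rate. The optimal weights vary continuously with the unknown risks, so one expects the rate $N^{-1/2}$ to be final.

However, a solution of $P_\alpha$ is used by drawing from it, and both cost and risk are averaged over that draw. The scenarios can be part of the same randomization. If a simulator generates them afresh for each decision, then $\bar\mu_N(P)$ is exactly the stochastic policy being run, and validity says that this policy is feasible for $P_\alpha$. We ask how quickly its cost can approach the restricted optimum.

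### 1.2 Related Works

Mixed strategies under chance constraints, including optimal mixtures of two deterministic strategies, are studied in [13, 14]. For certain programs with a random objective, sample approximations find the exact optimum with exponentially high probability [15]. In (1), only the support of the optimum is locally constant. Tang et al. [17] identify this support with exponentially small error probability in a bandit model, and estimate the weights by substitution. Jiang and Ye [10] obtain an instance-dependent sample bound of order $\varepsilon^{-1}\log^2(1/\varepsilon)$, allowing constraint violation $\varepsilon$. Both papers allow several constraints and unknown costs, which we do not.

Validity is the guarantee sought in conformal prediction, and the leave-one-out argument is standard there. Smoothed conformal prediction attains the target risk exactly for nested failure events [18]. Conformal risk control treats monotone losses [3, 5]. Extensions to non-monotone losses use corrections based on stability [2] or on a union bound over a finite grid [1]. Our failure events may overlap arbitrarily.

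The idea that simulating a probability can be easier than estimating it comes from Bernoulli factories [11, 12], which have been used to sample solutions of optimization problems [7]. A factory takes a random number of samples and requires a promise on the unknown probabilities. Identifying the support and then truncating a fast factory suggests a logarithmic sample size. By itself, this gives neither validity for all laws nor the best exponent.

Three further tools are borrowed. Our recursion for the weights is a binomial Stein equation [9]. Testing the distance to instability against a random threshold follows [8]. The change of measure in the main lower bound goes back to Bahadur [4].

### 1.3 Overview of Proposed Method and Contributions

We keep the support selected by the empirical linear program and change its weights so that the leave-one-out risk is exactly $\alpha$. A fallback is used when the support is close to changing. All $N$ scenarios serve both to select the support and to set the weights.

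The main result, Theorems 2 and 3, gives the exact error exponent of this rule at every nondegenerate law. The exponent is optimal among consistent leave-one-out valid rules. It is also optimal among all consistent valid rules, except in one case where the cheapest candidate belongs to a two-point optimum. Theorem 4 and the examples show why the restrictions are needed.

Section 2 states the results, and Section 3 proves them. Section 4 gives three examples, and Section 5 concludes.

## 2 Main Results

### 2.1 Limits of the Sample-based Approximation

For $i<j$ and each $k$, define

$$
\pi_k=\frac{c_k-c_j}{c_i-c_j},\qquad
\gamma_k(y)=y_k-\pi_ky_i-(1-\pi_k)y_j .
$$

Note that $\gamma_i=\gamma_j=0$. The *cells* of $Y$ are

$$
R_S=\{y:\alpha-y_S>0\},\qquad
R_{ij}=\{y:\alpha-y_i>0,\ y_j-\alpha>0,\ \gamma_k(y)>0\ \ \forall k\ne i,j\}.
$$

When $y_i<\alpha<y_j$, put

$$
\mu^{ij}(y)=\frac{(y_j-\alpha)\mathbf e_i+(\alpha-y_i)\mathbf e_j}{y_j-y_i},\qquad
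\lambda(y)=\frac{c_i-c_j}{y_j-y_i}.
$$

By Lemma 1 below, the unique solution of (1) is $\mathbf e_S$ on $R_S$ and $\mu^{ij}(y)$ on $R_{ij}$. The cells are disjoint and cover $Y$ outside finitely many hyperplanes. We call $P$ *nondegenerate* if $r(P)$ lies in a cell.

The first theorem records, by standard arguments, the price of requiring the reported measure itself to be feasible.

**Theorem 1.** Suppose that $r=r(P)\in R_{ij}$. Let $\mu^*=\mu^{ij}(r)$, and assume $\sigma^2:=\operatorname{Var}_P(\ell\cdot\mu^*)>0$.

(a) A solution of (1) at $\hat r$ violates the true constraint with probability tending to $1/2$. Almost surely it does so for infinitely many $N$.

(b) Let $\beta\in(0,1)$. Suppose that a rule satisfies $Q^N\{r(Q)\cdot\mu_N\le\alpha\}\ge1-\beta$ for every law $Q$ and every $N$. Then, for all large $N$,

$$
P^N\Big\{c\cdot\mu_N\ge v(r)+\frac{\lambda(r)\sigma}{2\sqrt N}\Big\}\ge\frac{(1-\beta)^2}{e}.
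$$

Section 3.1 contains the proof.

### 2.2 Calibrated Sample-based Approximation

For a cell $R$, let $G_R$ be the list of affine functions defining it. Scale each by a positive constant so that its linear part has $1$-norm one. There are at most $S+1$ of them, and each is $1$-Lipschitz in the maximum norm. The *depth* of $y\in R$ is $d(y)=\min_{g\in G_R}g(y)$. Outside the cells, put $d(y)=0$.

**The calibrated measure.** If $\hat r\in R_S$, put $\mu^{\rm cal}=\mathbf e_S$. If $\hat r\in R_{ij}$, let $a$, $b$ and $z$ count the scenarios with $(\ell_i,\ell_j)$ equal to $(0,1)$, $(1,0)$ and $(1,1)$, respectively. Put $M=a+b+1$ and $\theta=\alpha(N+1)-z$. Starting from $u_{-1}=0$, compute

$$
(M-q)u_q=\theta-q+q\,u_{q-1},\qquad q=0,\dots,b. \tag{2}
$$

Then put $\mu^{\rm cal}=(1-u_b)\mathbf e_i+u_b\mathbf e_j$.

**The fallback measure.** Let $m=\lfloor N/2\rfloor$ and $m'=N-m$. For a set $T$ of $m$ scenario indices, let $\hat r_T$ be the empirical mean over $T$. Let $\tilde\mu_T$ solve (1) at $\hat r_T$, with ties broken as a fixed function of $\hat r_T$. Put

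$$
L_T=\sum_{l\notin T}\ell(\delta^{(l)})\cdot\tilde\mu_T,\qquad
\omega_T=\min\Big\{1,\frac{\alpha(m'+1)}{1+L_T}\Big\}.
$$

Let $\nu$ be the average of $\omega_T\tilde\mu_T+(1-\omega_T)\mathbf e_0$ over all $T$. This is a variant of conformal risk control with sample splitting [3].

**The calibrated rule.** Let $\mu_N$ be the average, over $\tau$ uniform on $[0,N^{-1/2}]$, of

$$
\begin{cases}
\mu^{\rm cal},& d(\hat r)>\tau+1/N,\\
\mathbf e_0,& \tau<d(\hat r)\le\tau+1/N,\\
\nu,& d(\hat r)\le\tau .
\end{cases} \tag{3}
$$

To draw a decision, it suffices to draw one $\tau$ and one $T$. This takes at most two instances of (1) and $O(NS)$ further arithmetic operations.

For a nondegenerate $P$ with cell $R$, define

$$
I(P):=\inf\{\mathrm{KL}(Q\|P):r(Q)\notin R\}
=\min_{g\in G_R}\ \sup_{t\ge0}\big(-\log\mathbb E_Pe^{-tg(\ell)}\big)\in(0,\infty]. \tag{4}
$$

Here KL denotes relative entropy. The equality is verified in Lemma 4.

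**Theorem 2.** The calibrated rule has the following properties.

(a) It is leave-one-out valid.

(b) For every $P$ and $N$, and an absolute constant $C$,

$$
\mathcal E_N(P)\le C\sqrt{\frac{\log(S+1)}{\alpha N}}.
$$

(c) If $P$ is nondegenerate, then for every $N$,

$$
\mathcal E_N(P)\le\frac{2(S+1)}{\alpha}\exp\!\Big(-2\big(\sqrt N\,d(r)-3\big)_+^2\Big).
$$

Moreover, $\liminf_{N\to\infty}-\frac1N\log\mathcal E_N(P)\ge I(P)$.

Section 3.2 contains the proof.

**Remark 1.** Theorem 2 also applies when candidates $1,\dots,S$ are fixed measures on $\mathcal X$, such as truncated Gaussian components, whose mean costs are known and satisfy Assumption 1. Append to each scenario one fresh draw from each component, and let $\ell_k$ record whether the $k$-th draw fails. No numerical integration of the constraint is needed.

### 2.3 Lower Bounds

Write $\mathrm{kl}(p\|p')$ for the relative entropy of two Bernoulli laws. Call $P$ *exceptional* if $r(P)\in R_{iS}$ for some $i$ and $I(P)=\mathrm{kl}(\alpha\|r_S)<\infty$. Thus the optimum mixes the cheapest candidate with another one, and a least costly way to leave the cell is to make the cheapest candidate feasible.

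**Theorem 3.** Let $P$ be nondegenerate, and consider a valid and consistent rule. If $P$ is not exceptional, or if the rule is leave-one-out valid, then

$$
\limsup_{N\to\infty}-\frac1N\log\mathcal E_N(P)\le I(P).
$$

In particular, the calibrated rule has error exponent exactly $I(P)$ at every nondegenerate $P$.

Section 3.3 contains the proof. When $I(P)<\infty$, the calibrated rule therefore reaches excess cost $\varepsilon$ with

$$
N=(1+o(1))\,\frac{\log(1/\varepsilon)}{I(P)}
$$

scenarios. No rule covered by Theorem 3 improves the constant, even if it is designed with this particular $P$ in mind.

**Theorem 4.** (a) Suppose that the unique solution of (1) at $r(P)$ is a vertex $\mathbf e_i$ with $r_i=\alpha$. Then every leave-one-out valid rule has $\liminf_N\sqrt N\,\mathcal E_N(P)>0$.

(b) Let $\alpha\le1/4$, $S\ge4$ and $N\ge2$. There is an instance satisfying Assumption 1 on which every valid rule has

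$$
\sup_P\mathcal E_N(P)\ge\frac1{16}\min\Big\{1,\sqrt{\frac{\log S}{8\alpha N}}\Big\}.
$$

Section 3.4 contains the proof. By part (b), the calibrated rule also has the best worst-case order in this range of parameters.

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1

Call $\mu$ *tight* at $y$ if $y\cdot\mu=\alpha$.

**Lemma 1.** (a) If $i<j$ and $y_i<\alpha<y_j$, then every $\mu\in U$ satisfies

$$
c\cdot\mu-c\cdot\mu^{ij}(y)=\lambda(y)\Big[\sum_k\gamma_k(y)\mu_k+\alpha-y\cdot\mu\Big]. \tag{5}
$$

(b) On $R_S$, the unique solution of (1) is $\mathbf e_S$. On $R_{ij}$, it is $\mu^{ij}(y)$, and both $\lambda(y)$ and $\lambda(y)\gamma_k(y)$ are at most $1/\alpha$.

(c) An optimal solution that is not tight equals $\mathbf e_S$.

(d) Suppose that $i<j$, that $y_i,y_j\ne\alpha$, and that some optimal solution is tight and supported in $\{i,j\}$. Then $g(y)\ge0$ for all $g\in G_{R_{ij}}$.

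(e) The cells are disjoint and cover $Y$ outside finitely many hyperplanes.

*Proof.* (a) We have $c_i+\lambda y_i=c_j+\lambda y_j=c\cdot\mu^{ij}+\lambda\alpha$ and $c_k=\pi_kc_i+(1-\pi_k)c_j$. Hence

$$
c_k+\lambda y_k=c\cdot\mu^{ij}+\lambda\alpha+\lambda\gamma_k. \tag{6}
$$

Average this identity with weights $\mu_k$.

(b) The claim on $R_S$ is immediate, and uniqueness on $R_{ij}$ follows from (5). Taking $k=0$ in (6) gives $\lambda\alpha\le1$. Then (6) gives $\lambda\gamma_k\le1+\lambda(1-\alpha)\le1/\alpha$.

(c) Otherwise, moving a little mass to $S$ keeps feasibility and lowers the cost.

(d) Tightness forces both weights to be positive. If $y_j<\alpha$, then $\mathbf e_j$ is feasible and cheaper. Hence $y_i<\alpha<y_j$, and the solution is $\mu^{ij}(y)$. If some $\gamma_k(y)<0$, put a small mass on $k$ and adjust the other two weights to stay tight. By (5), this lowers the cost, a contradiction.

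(e) Disjointness follows from (b). Exclude the hyperplanes $y_k=\alpha$, and the hyperplanes $\gamma_k=0$ for all distinct $i,j,k$. An optimal vertex of (1) has at most two atoms. By (c) and (d), every remaining $y$ lies in a cell. ∎

*Proof (Theorem 1).* (a) Almost surely, $\hat r\in R_{ij}$ for all large $N$. In that case $\mu^{ij}(\hat r)$ is infeasible exactly when it puts more weight on $j$ than $\mu^*$ does. This is equivalent to $\hat r\cdot\mu^*<\alpha$. Now $N(\hat r\cdot\mu^*-\alpha)$ is a centered random walk with step variance $\sigma^2>0$. The central limit theorem and the law of the iterated logarithm give the two claims.

(b) For large $N$, let $Q_N$ have density $1+(\ell\cdot\mu^*-\alpha)/(\sigma\sqrt N)$ with respect to $P$. Put $y_N=r(Q_N)$. Then $y_N\to r$ and $y_N\cdot\mu^*=\alpha+\sigma/\sqrt N$. Applying (5) at $y_N$ to $\mu^*$ gives

$$
v(y_N)=v(r)+\lambda(y_N)\sigma/\sqrt N.
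$$

The event $\{c\cdot\mu_N\ge v(y_N)\}$ has $Q_N^N$-probability at least $1-\beta$. The likelihood ratio has second moment $(1+1/N)^N\le e$ under $P^N$. By the Cauchy–Schwarz inequality, the event has $P^N$-probability at least $(1-\beta)^2/e$. Finally, $\lambda(y_N)\to\lambda(r)$. ∎

### 3.2 Proof of Theorem 2

**Lemma 2.** (a) If $\hat r$ lies in a cell, then $\mu^{\rm cal}\in U$ and

$$
c\cdot\mu^{\rm cal}\le v(\hat r)+\frac{1+\sqrt{\alpha N}}{\alpha N}.
$$

(b) Let $D\in\Delta^{N+1}$, and suppose that the empirical means of all the $D^{-l}$ lie in one cell. Then

$$
\sum_{l=1}^{N+1}\ell(\delta^{(l)})\cdot\mu^{\rm cal}(D^{-l})\le\alpha(N+1),
$$

with equality if the cell is some $R_{ij}$.

*Proof.* For the cell $R_S$, part (a) is immediate. Part (b) holds because the empirical mean of $D$ is the average of those of the $D^{-l}$. Now consider $R_{ij}$.

(a) The inequalities $b+z<\alpha N<a+z$ give $q\le\theta\le M-q$ for $0\le q\le b$. If $u_{q-1}\in[0,1]$, then (2) places $(M-q)u_q$ in $[\theta-q,\theta]$. By induction, all $u_q$ lie in $[0,1]$.

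Subtracting consecutive instances of (2) gives, for $1\le q\le b$,

$$
(M-q)(u_q-u_{q-1})=(q-1)(u_{q-1}-u_{q-2})+2u_{q-1}-1.
$$

Since $\frac{q-1}{M-2q+1}+1=\frac{M-q}{M-2q+1}$, a second induction gives

$$
|u_q-u_{q-1}|\le\frac1{M-2q+1}.
$$

The empirical optimum puts weight $\hat w=(\theta-\alpha-b)/(a-b)$ on $j$. By (2) at $q=b$,

$$
(a-b)(\hat w-u_b)=u_b-\alpha+b(u_b-u_{b-1})\le1+\frac b{a-b}.
$$

The left side is also at most $a-b$, so it is at most $1+\sqrt b\le1+\sqrt{\alpha N}$. Lemma 1(b) gives $c_i-c_j\le(a-b)/(\alpha N)$. The claim follows from $c\cdot\mu^{\rm cal}-v(\hat r)=(c_i-c_j)(\hat w-u_b)$.

(b) Let $A,B,Z$ be the three counts in $D$. The hypothesis gives $A\ge1$. Deleting a scenario of type $(0,1)$ or $(1,0)$ leads to the same parameters $M=A+B$ and $\theta=\alpha(N+1)-Z$, and hence to the same recursion.

A scenario of type $(0,1)$ contributes $u_B$ to the sum, and one of type $(1,0)$ contributes $1-u_{B-1}$. Types $(1,1)$ and $(0,0)$ contribute $1$ and $0$. By (2) at $q=B$, the sum is

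$$
Au_B+B(1-u_{B-1})+Z=\theta+Z=\alpha(N+1).\qquad∎
$$

**Lemma 3.** The fallback $\nu$ is leave-one-out valid. For an absolute constant $C'$,

$$
\mathbb E_P\big(c\cdot\nu-v(r)\big)_+\le C'\sqrt{\frac{\log(S+1)}{\alpha N}}.
$$

Also, the empirical mean $\hat r_T$ of any fixed number $m$ of scenarios satisfies

$$
\mathbb E_P\big(v(\hat r_T)-v(r)\big)_+\le(\alpha m)^{-1/2}. \tag{7}
$$

*Proof.* Fix $D\in\Delta^{N+1}$ and a set $T$ of $m$ of its indices. For $l\notin T$, let $f_l=\ell(\delta^{(l)})\cdot\tilde\mu_T\in[0,1]$, and let $f$ be their sum. Then

$$
\sum_{l\notin T}f_l\,\omega_T(D^{-l})
\le\alpha(m'+1)\sum_{l\notin T}\frac{f_l}{1+f-f_l}\le\alpha(m'+1).
$$

Sum over $T$ and divide by $\binom Nm$. Since $(m'+1)\binom{N+1}m=(N+1)\binom Nm$, this proves leave-one-out validity.

Let $\mu^*$ be optimal at $r$. Mixing it with $\mathbf e_0$ shows that

$$
v(\hat r_T)\le v(r)+(\hat r_T\cdot\mu^*-\alpha)_+/\alpha.
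$$

The mean and variance of $\ell\cdot\mu^*$ are both at most $\alpha$, which gives (7).

Put $t=\sqrt{\log(S+1)/(\alpha m)}$. Since $m\ge N/3$, it suffices to bound the expected positive excess by a constant times $t$. We may assume $t\le1$, because costs lie in $[0,1]$.

Let $\xi_k=r_k/(1+t)-\hat r_{T,k}$. The inequality $1-e^{-t}\ge t/(1+t)$ gives $\mathbb Ee^{mt\xi_k}\le1$. By Jensen's inequality,

$$
\mathbb E\max_k\xi_k\le\frac{\log(S+1)}{mt}=\alpha t.
$$

The maximum is nonnegative, since $\xi_0=0$. The true risk $\rho=r\cdot\tilde\mu_T$ is at most $(1+t)(\alpha+\max_k\xi_k)$. Hence $\mathbb E(\rho-\alpha)_+\le3\alpha t$ and $\mathbb E\rho\le4\alpha$.

Given the scenarios in $T$, the sum $L_T$ has mean $m'\rho$ and variance at most $m'\rho$. Therefore

$$
\mathbb E(1-\omega_T)\le\frac{\mathbb E(1+L_T-\alpha m')_+}{\alpha m'}
\le\frac1{\alpha m'}+\frac2{\sqrt{\alpha m'}}+3t.
$$

The measure associated with $T$ costs at most $v(\hat r_T)+1-\omega_T$. Use (7) and $(\alpha m')^{-1/2}\le(\alpha m)^{-1/2}\le t/\sqrt{\log2}$, and average over $T$. ∎

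The next lemma is the classical variational formula for a Chernoff exponent.

**Lemma 4.** Let $X$ be a finite-valued random variable with $\mathbb E_PX>0$. Then

$$
\inf\{\mathrm{KL}(Q\|P):\mathbb E_QX\le0\}=\sup_{t\ge0}\big(-\log\mathbb E_Pe^{-tX}\big)>0.
$$

If $P\{X<0\}>0$, the infimum is attained by $dQ_t\propto e^{-tX}dP$ at the value $t^*$ for which $\mathbb E_{Q_{t^*}}X=0$. Otherwise it is either infinite or attained by $P(\,\cdot\mid X=0)$.

*Proof.* Jensen's inequality gives $\mathrm{KL}(Q\|P)\ge-t\,\mathbb E_QX-\log\mathbb E_Pe^{-tX}$. So the infimum is at least the supremum, which is positive because $\mathbb E_PX>0$.

If $P\{X<0\}>0$, then $\mathbb E_{Q_t}X$ decreases strictly and continuously through zero, and equality holds at $t^*$. Otherwise the supremum is $-\log P\{X=0\}$. When finite, this is the relative entropy of the conditional law. ∎

Taking $X=g(\ell)$ for each $g\in G_R$ proves the equality in (4).

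*Proof (Theorem 2).* (a) It suffices to treat a fixed $\tau$. Fix $D\in\Delta^{N+1}$. The empirical means of any two of the $D^{-l}$ differ by at most $1/N$ in the maximum norm.

Suppose that one of them has depth greater than $\tau+1/N$. Then all lie in the same cell and have depth greater than $\tau$. Thus each $D^{-l}$ receives either $\mu^{\rm cal}$ or $\mathbf e_0$. Replacing a measure by $\mathbf e_0$ replaces a nonnegative loss by zero, so Lemma 2(b) gives $s(D)\ge0$.

Otherwise each $D^{-l}$ receives either $\nu$ or $\mathbf e_0$, and Lemma 3 gives $s(D)\ge0$ in the same way.

(b) Bound the expected positive excess on each branch of (3). Lemma 2(a) and (7) bound the first branch by $2(\alpha N)^{-1/2}+(\alpha N)^{-1}$. The second branch has probability at most $N^{-1/2}$ over $\tau$. Lemma 3 bounds the third. This proves the claim when $\alpha N\ge1$. Otherwise it follows from $\mathcal E_N\le1$.

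(c) Let $R$ be the cell of $r$. Draw $D\sim P^{N+1}$, and let $\hat r$ be the mean over its first $N$ entries. Consider the event

$$
\mathcal G=\{g(\hat r)>3N^{-1/2}\text{ for all }g\in G_R\}.
$$

On $\mathcal G$, every $D^{-l}$ receives the calibrated measure of the cell $R$, for every $\tau$. If $R=R_{ij}$, then (5) gives

$$
\mathcal E_N(P)=\lambda(r)\,\mathbb E_P\Big[\sum_{k\ne i,j}\gamma_k(r)\,\mu_{N,k}(\mathcal D_N)+s(D)\Big]. \tag{8}
$$

The bracket vanishes on $\mathcal G$, by the equality in Lemma 2(b). By Lemma 1(b) and $s\le\alpha$, the bracket times $\lambda(r)$ is always at most $2/\alpha$. If $R=R_S$, the cost is zero on $\mathcal G$ and at most one elsewhere. In both cases,

$$
\mathcal E_N(P)\le\frac2\alpha\sum_{g\in G_R}P^N\{g(\hat r)\le3N^{-1/2}\}.
$$

Each $g(\hat r)$ is an average of independent variables with mean at least $d(r)$ and range of length at most one. Hoeffding's inequality gives the first claim. For every $t\ge0$, each probability in the sum is also at most $e^{3t\sqrt N}(\mathbb E_Pe^{-tg(\ell)})^N$. Together with (4), this gives the second claim. ∎

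### 3.3 Proof of Theorem 3

We first find a law lying strictly beyond a wall of the cell.

**Lemma 5.** Let $r(P)\in R$, $I(P)<\infty$ and $\eta>0$. There is a law $Q$, whose density with respect to $P$ is a positive function of $\ell$, such that

$$
\mathrm{KL}(Q\|P)\le I(P)+\eta\qquad\text{and}\qquad g(r(Q))<0\ \text{ for some }g\in G_R.
$$

If $R=R_{ij}$, we may also require $r_i(Q)\ne\alpha$ and $r_j(Q)\ne\alpha$.

*Proof.* Choose $g$ attaining the minimum in (4). We claim that it can be chosen with $P\{g(\ell)<0\}>0$.

If this fails for $g$, then Lemma 4 gives a law $Q'$ of relative entropy $I(P)$ under which $g(\ell)=0$ almost surely. The functions $\pm(\alpha-y_k)$ never vanish at binary vectors. So $R=R_{ij}$, and $g$ is a multiple of some $\gamma_k$. Its three coefficients are nonzero and sum to zero. Hence $g(\ell)=0$ forces $\ell_i=\ell_j=\ell_k$, and so $r_i(Q')=r_j(Q')$.

One of $\alpha-y_i$ and $y_j-\alpha$ is therefore nonpositive at $r(Q')$. That function also attains the minimum in (4). It never vanishes at $\ell$, so it is negative with positive probability under $Q'$, and hence under $P$. This proves the claim.

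Now take the law $Q_t$ of Lemma 4 with $t$ slightly larger than $t^*$. It has both displayed properties. They persist for $(1-p)Q_t+pP$ with small $p>0$, by continuity and the convexity of relative entropy. If $R=R_{ij}$, then $r_i(P),r_j(P)\ne\alpha$, so the last requirement excludes at most two values of $p$. ∎

*Proof (Theorem 3).* We may assume $I(P)<\infty$. Fix a small $\eta>0$ and take $Q$ from Lemma 5. We will find statistics $W_N:\Delta^{N+1}\to[0,2]$ and a constant $\kappa>0$ such that

$$
\mathcal E_N(P)\ge\kappa\,\mathbb E_PW_N,\qquad\liminf_N\mathbb E_QW_N>0. \tag{9}
$$

*Case 1: $R=R_S$.* Put $W_N=1-\mu_{N,S}(\mathcal D_N)$ and $\kappa=c_{S-1}$. The first part of (9) holds because $v(r)=0$. Validity under $Q$ gives $\mathbb E_QW_N\ge1-\alpha/r_S(Q)>0$.

*Case 2: $R=R_{ij}$ and the rule is leave-one-out valid.* Put

$$
W_N=\sum_{k\ne i,j}\mu_{N,k}(\mathcal D_N)+s(D).
$$

Identity (8) holds for every rule and gives the first part of (9).

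Suppose that the second part fails. Along a subsequence, $\mathbb E_QW_N\to0$ and $\bar\mu_N(Q)$ converges to some $\mu$. Validity and consistency make $\mu$ optimal at $r(Q)$. It is also tight and supported in $\{i,j\}$. Lemma 1(d) then contradicts $g(r(Q))<0$.

*Case 3: $R=R_{ij}$ and $P$ is not exceptional.* Omit $s(D)$ from the statistic of Case 2. The first part of (9) still follows from (8), since validity gives $\mathbb E_Ps\ge0$.

If the second part fails, we again obtain an optimal $\mu$ at $r(Q)$ supported in $\{i,j\}$. By Lemma 1(d) it is not tight. By Lemma 1(c), $j=S$ and $r_S(Q)<\alpha$. The data-processing inequality then gives

$$
I(P)+\eta\ge\mathrm{KL}(Q\|P)\ge\mathrm{kl}(\alpha\|r_S(P)).
$$

When $j=S$, the right side is one of the terms of the minimum in (4). Since $P$ is not exceptional, it strictly exceeds $I(P)$. This is a contradiction for small $\eta$.

It remains to change the measure. Let $\mathcal A_N$ be the event that the log-likelihood ratio of $Q^{N+1}$ to $P^{N+1}$ is at most $(N+1)(I(P)+2\eta)$. By the law of large numbers, $Q^{N+1}(\mathcal A_N)\to1$. Since $0\le W_N\le2$,

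$$
\mathbb E_PW_N\ge e^{-(N+1)(I(P)+2\eta)}\big(\mathbb E_QW_N-2Q^{N+1}(\mathcal A_N^c)\big).
$$

Combine this with (9) and let $\eta\downarrow0$. The final assertion follows from Theorem 2, whose part (b) gives consistency. ∎

### 3.4 Proof of Theorem 4

*Proof (Theorem 4).* (a) The affine function $c\cdot\mu-v(r)$ vanishes at $\mathbf e_i$ and is positive at every other vertex of the feasible polytope. So on this polytope it is at least $\kappa(1-\mu_i)$, for some $\kappa>0$.

Let $\hat r_i(D)$ be the failure frequency of candidate $i$ in $D\in\Delta^{N+1}$. Leave-one-out validity gives

$$
\alpha\ge\frac1{N+1}\sum_l\ell_i(\delta^{(l)})\mu_{N,i}(D^{-l})
\ge\hat r_i(D)-\frac1{N+1}\sum_l\big(1-\mu_{N,i}(D^{-l})\big).
$$

The last average is nonnegative, so it is at least $(\hat r_i(D)-\alpha)_+$. Thus $\mathcal E_N(P)\ge\kappa\,\mathbb E_P(\hat r_i(D)-\alpha)_+$. The central limit theorem completes the proof.

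(b) Let $\varepsilon$ be the minimum in the statement. Take $\Delta=\{0,1\}^S$, $\ell_k(\delta)=\delta_k$ for $k\ge1$, and any admissible costs with $c_1\le\varepsilon/16$. Under $P_*$, let the coordinates be independent with mean $\alpha(1+\varepsilon)$. Obtain $P_k$ by lowering the $k$-th mean to $\alpha$. Then $v(r(P_k))\le\varepsilon/16$. The bound $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$ gives $\mathrm{KL}(P_k\|P_*)\le2\alpha\varepsilon^2$.

Regard the drawn decision as an estimate of $k$. Fano's inequality [6] gives

$$
\frac1S\sum_{k=1}^S\bar\mu_{N,k}(P_k)\le\frac{N\max_k\mathrm{KL}(P_k\|P_*)+\log2}{\log S}\le\frac34.
$$

Choose $k$ whose term is at most $3/4$. Validity under $P_k$ reads

$$
(1+\varepsilon)\bar\mu_{N,0}\ge\varepsilon(1-\bar\mu_{N,k}).
$$

Hence $\bar\mu_{N,0}\ge\varepsilon/8$, and $\mathcal E_N(P_k)\ge\varepsilon/16$. ∎

## 4 Examples

### 4.1 Two Decisions with Disjoint Failure Events

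Take $\alpha=0.15$, $c=(1,\tfrac12,\tfrac14,0)$ and $r=(0,0.05,0.30,1)$. Suppose that candidates $1$ and $2$ never fail together. Then $r\in R_{12}$. The optimal mixture costs $0.4$, while the best feasible candidate costs $0.5$.

Evaluating (4) gives the following values.

| Wall | $\alpha-y_1$ | $y_2-\alpha$ | $2y_2-3y_1$ | $y_3+y_1-2y_2$ |
|---|---|---|---|---|
| Exponent | 0.070 | 0.061 | 0.065 | 0.100 |

Thus $I(P)=\mathrm{kl}(0.15\|0.30)\approx0.061$, and $P$ is not exceptional. Asymptotically, each further decimal digit of accuracy costs about $38$ additional scenarios, and no valid consistent rule does better. For a reported measure, each digit multiplies the sample size required by Theorem 1(b) by $100$.

### 4.2 The Exceptional Case

Let $S=1$, and write $r$ for the risk of candidate $1$. Every law with $r\in(\alpha,1)$ is exceptional. Given $r_*\in(\alpha,1)$, we construct a valid consistent rule whose excess cost at $r_*$ is zero for all large $N$.

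Put $N'=N+1$. After observing $k$ failures, choose candidate $1$ with probability $w(k)=\min\{1,\alpha N'/(k+1)\}$. This rule is consistent, and its slack is

$$
\alpha-r\,\mathbb Ew=\sum_{K<\alpha N'}\Big(\alpha-\frac K{N'}\Big)\binom{N'}Kr^K(1-r)^{N'-K}. \tag{10}
$$

Let $t=r/(1-r)$ and $K_*=\lfloor r_*N'\rfloor$. For large $N$, the slack equals $(1-r)^{N'}t^{K_*}f(t)$, where $f$ is a positive combination of negative powers of $t$. In particular, $f$ is convex.

Let $A+Bt$ be the tangent to $f$ at $t_*=r_*/(1-r_*)$. Add $A/\binom N{K_*-1}$ to $w(K_*-1)$, and add $B/\binom N{K_*}$ to $w(K_*)$. The slack becomes

$$
(1-r)^{N'}t^{K_*}\big(f(t)-A-Bt\big)\ge0,
$$

with equality at $r_*$. Nonnegativity extends to $r\in\{0,1\}$ by continuity.

We check that the modified weights are probabilities. We have $|A|+t_*|B|\le(2N'+1)f(t_*)$. At $r_*$, the slack (10) is exponentially small, whereas the binomial probabilities of $K_*$ and $K_*+1$ have order $N^{-1/2}$. So both increments are exponentially small, and the two modified weights tend to $\alpha/r_*\in(0,1)$.

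Use the modified rule for large $N$ and the original one otherwise. The result is valid and consistent. At $r_*$ it has $\mathbb Ew=\alpha/r_*$ for large $N$, which is exactly optimal. The exception in Theorem 3 therefore cannot be removed.

### 4.3 A Continuum of Decisions

Let $\mathcal X=\Delta=[0,1]$, $J(x)=x^2$ and $h(x,\delta)=\delta-x$, with $P$ uniform. The optimal decision is $x^*=1-\alpha$. Let $X$ be the decision of any rule on $\mathcal X$ that is valid for all laws. Validity gives $\mathbb E_PX\ge x^*$, so the excess cost is at least $\mathbb E_P(X-x^*)^2$.

Let $Q$ have density $1+(2\delta-1)/\sqrt N$. Its distribution function is $2$-Lipschitz and equals $1-\alpha-\alpha(1-\alpha)/\sqrt N$ at $x^*$. Validity under $Q$ therefore gives

$$
\mathbb E_Q|X-x^*|\ge\frac{\alpha(1-\alpha)}{2\sqrt N}.
$$

The likelihood ratio has second moment at most $e^{1/3}$. By the Cauchy–Schwarz inequality, the excess cost under $P$ is at least $\alpha^2(1-\alpha)^2/(6N)$. Exponential convergence thus does not extend to $P_\alpha$ in general.

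## 5 Conclusions

For finitely many candidates with known distinct costs and a known robust decision, the sample-based approximation can be modified so that the law of its decision is always feasible. At nondegenerate laws its error exponent is $I(P)$. This is optimal among valid consistent rules outside the exceptional case, and among leave-one-out valid consistent rules without exception. Two questions remain:

- What is the best exponent when several supports are optimal, and can one rule attain it while keeping the exponent $I(P)$ elsewhere?
- What is the best exponent under several chance constraints, where the leave-one-out equations no longer reduce to the scalar recursion (2)?
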